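\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}[lemma]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\defeq}{\coloneqq}

\title{A Short Convergence Proof for Model Predictive Funnel Control with
Locally Bounded Gain Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Göbel,
Dennstädt, Lanza, Worthmann, Berger and Damm for model predictive funnel
control. For a high-gain system with an equilibrium at the origin, an exact
model and a positive definite output weight, every closed-loop output that starts
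inside the prescribed funnel tends to zero. The proof rests on one observation:
the output norm, truncated at a fixed fraction of the current funnel boundary,
has a Lipschitz constant that does not depend on how close the output comes to
that boundary. Like the original proof, ours uses that the gain functions are
locally bounded in the slope of the funnel. This condition is tacit in the
original. We state it, in a weaker form, and show by an example that the theorem
is false without it.
\end{abstract}

\section{Introduction}

We consider the question why \emph{model predictive funnel control} (MPFC) drives
the output of a nonlinear system to zero. The scheme was introduced by Göbel et
al.~\cite{Goebel} and has two layers:
\begin{itemize}
  \item A feedback law keeps the output $y$ inside a funnel of radius
  $\varphi(\tau)=c(T-\tau)$.
  \item An optimizer selects a new slope $c$ and closing time $T$ at every
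  sampling instant.
\end{itemize}

\textbf{Funnel control} goes back to~\cite{IRS}. The high-gain property on which
it relies here comes from~\cite{BIR}, and the controller for funnels that close
in finite time is due to Lanza~\cite{Lanza}. We include a proof of the special
case that we need, by the first-crossing argument customary in this field.

\textbf{MPC} with an equilibrium endpoint constraint has finite closed-loop cost,
since the tail of one prediction is a candidate at the next step~\cite{KG}. To
pass from finite cost to convergence, one usually applies Barbălat's lemma, for
instance in the form that a square integrable Lipschitz function tends to
zero~\cite{Tao,FW}. For MPFC, no Lipschitz bound for $y$ is at hand: the
optimizer may place a new boundary arbitrarily close to the current output, where
the feedback is unbounded. The proof of~\cite[Thm.~8]{Goebel}, the only one known
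to us, therefore argues by contradiction. It locates a fast upward crossing of
$\|y\|$, distinguishes two cases by the width of the funnel, locates a fast
downward crossing in the second case, and then follows the funnel across a
resampling time in a further contradiction argument.

We replace these steps by considering the single function
\[
  z=\min\{\|y\|,\theta\varphi\},\qquad \theta\in(0,1),
\]
on a single sampling interval. Where the first term is the smaller one, the
output is away from the boundary, so input and velocity are bounded. Elsewhere,
$z$ has the slope of $\theta\varphi$. Thus $z$ is Lipschitz, and
$\theta\|y\|\le z\le\|y\|$. Every sampling interval on which $\|y\|$
reaches~$\varepsilon$ consequently costs a fixed amount, and there can be only
finitely many such intervals.

The system class, the algorithm and the conclusion are those of~\cite{Goebel}; in
particular, the model is exact and the output weight is positive definite. One
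condition that is used without mention in~\cite{Goebel} has to be written down,
namely local boundedness of the gain functions with respect to~$c$,
see~\eqref{eq:A}. It holds for the gains proposed in~\cite{Goebel}, and
Section~\ref{sec:example} shows that it cannot be omitted.

The closest precedent for our argument is due to Chaillet, Karafyllis and
Wang~\cite[Prop.~6]{CKW}, who truncate a signal at a \emph{constant} level before
applying a version of Barbălat's lemma. In MPFC the input is governed by
$\|y\|/\varphi$ and may be large for small~$y$, which is why we let the level
move with the funnel. Our feasibility and cost estimates are condensed versions
of those in~\cite{Goebel}. None of the cited results is used without proof: we
need only elementary analysis and the Peano existence and continuation theorems.

\medskip
\textbf{Nomenclature.} The Euclidean inner product and norm are
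$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mathcal C(V;W)$ is the set of
continuous maps $V\to W$. The letter $t$ stands for absolute time, and $\tau$ for
time measured from a sampling instant.

\section{System class and control objective}

We study systems
\begin{equation}\label{eq:system}
  \dot y(t)=f(y(t),u(t)),\qquad y(0)=\hat y_0\in\R^m,
\end{equation}
with $f\in\mathcal C(\R^m\times\R^m;\R^m)$. Solutions are locally absolutely
continuous and satisfy the equation almost everywhere.

\begin{definition}[System class $\mathcal S$, \cite{BIR,Goebel}]\label{def:S}
System~\eqref{eq:system} is of class $\mathcal S$ if $f(0,0)=0$ and $f$ has the
following \emph{high-gain property}. For some $\nu\in(0,1)$ and every nonempty
compact $K\subset\R^m$, the function
\[
  \chi(s)\defeq\min\{\langle v,f(x,-sv)\rangle \mid x\in K,\ \nu\le\|v\|\le1\},
  \qquad s\in\R,
\]
is unbounded above.
\end{definition}

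An \emph{outer funnel} is a function $\psi\in\mathcal C(\R_{\ge0};\R_{>0})$ or
$\psi\equiv\infty$. (The differentiability of $\psi$ assumed in~\cite{Goebel}
will not be needed.) The objective is to achieve $\|y(t)\|\le\psi(t)$ for all
$t\ge0$ and $y(t)\to0$ as $t\to\infty$.

\section{Control Methodology}

This section describes the two layers of the controller. Throughout, we fix a
system of class~$\mathcal S$, an outer funnel~$\psi$, a surjection
$N\in\mathcal C(\R_{\ge0};\R)$ and, for each $c>0$, a bijection
$\alpha_c\in\mathcal C([0,1);[2c,\infty))$. Such a bijection is necessarily
increasing and tends to $\infty$ at~$1$.

\subsection{Exact Funnel Control}

For $c,T>0$, let $\varphi(\tau)=\varphi(\tau;c,T)\defeq c\max\{T-\tau,0\}$. On
the set $D\defeq\{(\tau,y)\mid 0\le\tau<T,\ \|y\|<\varphi(\tau)\}$, consider the
feedback
\begin{equation}\label{eq:feedback}
  u=N\!\left(\alpha_c\!\left(\frac{\|y\|^2}{\varphi(\tau)^2}\right)\right)
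  \frac{y}{\varphi(\tau)}.
\end{equation}
The next lemma is the case of~\cite[Thm.~3.1]{Lanza} on which MPFC is built.

\begin{lemma}\label{lem:funnel}
Let $\|\hat y\|<cT$. Then $\dot y=f(y,u)$ with the feedback~\eqref{eq:feedback}
has a solution with $y(0)=\hat y$. Every such solution that is maximal in $D$ is
defined on all of $[0,T)$ and has a bounded input.
\end{lemma}

\begin{proof}
Take $K=\{x\mid\|x\|\le cT\}$ and $s\in\R$ with $\chi(s)>c$. Replacing $v$ by
$-v$ in Definition~\ref{def:S} gives
\[
  \langle v,f(x,sv)\rangle<-c\qquad\text{for } x\in K,\ \|v\|=1.
\]
Since $N$ is continuous and surjective, it is unbounded above and below on every
half-line. Hence $r\mapsto rN(\alpha_c(r^2))$ is unbounded above and below as
$r\to1$, and takes the value $s$ at some $r\in(\|\hat y\|/(cT),1)$.

The closed-loop vector field is continuous on $D$, so maximal solutions
$y\colon[0,\omega)\to\R^m$ exist and are continuously differentiable. The
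function $\|y\|-r\varphi$ is negative at $0$. At a first zero, its derivative
would be nonnegative. But there $u=sv$ with $v=y/\|y\|$, so the derivative equals
$\langle v,f(y,sv)\rangle+rc<0$. Therefore $\|y\|<r\varphi$ on $[0,\omega)$, and
$u$ is bounded by~\eqref{eq:feedback}. If $\omega<T$, the graph of $y$ would lie
in a compact subset of $D$, contrary to maximality.
\end{proof}

Such a solution has bounded derivative and tends to $0$ as $\tau\to T$. Since
$f(0,0)=0$, we may continue it by $y=u=0$ for $\tau\ge T$. We call the resulting
pair $(y,u)$ a \emph{prediction} for $(\hat y,c,T)$. Its output is absolutely
continuous and satisfies $\|y\|\le\varphi$, with strict inequality on $[0,T)$.

\subsection{Model Predictive Funnel Control (MPFC)}\label{sec:mpfc}

Fix a step size $h>0$, sampling instants $t_i=ih$, a horizon $H=nh$ with an
integer $n\ge2$, and symmetric positive semi-definite $Q,R\in\R^{m\times m}$. Put
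$\ell(y,u)\defeq\langle y,Qy\rangle+\langle u,Ru\rangle$ and
\begin{align*}
  \mathcal F_H(t,\hat y)&\defeq\bigl\{(c,T)\in\R_{>0}\times(0,H]\bigm|
    \|\hat y\|<cT,\ \varphi(\cdot\,;c,T)\le\psi(t+\cdot)\text{ on }[0,T)\bigr\},\\
  J_H(\hat y,c,T)&\defeq c+\int_0^H\ell(y(\tau),u(\tau))\,\mathrm d\tau,\\
  V_H(t,\hat y)&\defeq\inf\{J_H(\hat y,c,T)\mid(c,T)\in\mathcal F_H(t,\hat y)\},
\end{align*}
where $(y,u)$ is the prediction for $(\hat y,c,T)$. For $T\le0$, set
$J_H(\hat y,c,T)\defeq c$.

\begin{algo}[MPFC, {\cite[Alg.~4]{Goebel}}]\label{alg}
For $i=0,1,2,\dots$, do the following.
\begin{enumerate}
  \item Measure $\hat y_i=y(t_i)$ and take any real number
  $\hat V_i>V_H(t_i,\hat y_i)$.
  \item Select $(c_i,T_i)\in\mathcal F_H(t_i,\hat y_i)$ such that
  $J_i\defeq J_H(\hat y_i,c_i,T_i)$ satisfies $J_i\le\hat V_i$ and, if $i\ge1$,
  \begin{equation}\label{eq:descent}
    J_i\le J_H(\hat y_i,c_{i-1},T_{i-1}-h).
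  \end{equation}
  \item For $\tau=t-t_i\in[0,h)$, apply~\eqref{eq:feedback} with parameters
  $(c_i,T_i)$ while $\tau<T_i$, and $u=0$ afterwards.
\end{enumerate}
\end{algo}

We write $\varphi_i\defeq\varphi(\cdot\,;c_i,T_i)$, and $(y_i,u_i)$ for the
prediction selected at step~$i$. The model is exact, so the closed-loop output is
\[
  y^{cl}(t_i+\tau)=y_i(\tau),\qquad \tau\in[0,h].
\]
As $f$ is merely continuous, predictions need not be unique. In that case each
pair $(c,T)$ is understood to come with one of its predictions, and the infimum
$V_H$ runs over all of them. The system follows the selected prediction, and the
right-hand side of~\eqref{eq:descent} is evaluated along the tail of the previous
one. The cost computation in~\cite[Lem.~6]{Goebel} identifies trajectories in the
same way.

It remains to say how $\alpha_c$ may depend on $c$. We call the gain family
\emph{locally bounded} if
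\begin{equation}\label{eq:A}\tag{A}
  \text{for each compact } I\subset\R_{>0}\text{ there is }\theta\in(0,1)
  \text{ with }\sup_{c\in I}\alpha_c(\theta^2)<\infty .
\end{equation}
This holds whenever $c\mapsto\alpha_c(s)$ is continuous or monotone for a single
$s\in(0,1)$, and in particular for the choice $\alpha_c(s)=2c/(1-s)$
of~\cite{Goebel}. No such condition is stated in~\cite[Thm.~8]{Goebel}. However,
Steps~3 and~4 of its proof estimate the input through $\alpha_c(4/9)$ and
$\alpha_c(64/81)$, and need these numbers to remain bounded while the active
parameter $c$ varies in a compact subset of~$\R_{>0}$. That is~\eqref{eq:A} with
the particular value $\theta=8/9$.

\section{Main Results}

We first check that Algorithm~\ref{alg} can be carried out and has finite cost.
Neither fact requires~\eqref{eq:A}. Convergence is then proved in
Theorem~\ref{thm:main}.

\begin{theorem}[cf.\ {\cite[Thm.~5]{Goebel}}]\label{thm:feasible}
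If $\|\hat y_0\|<\psi(0)$, then Algorithm~\ref{alg} is initially and recursively
feasible: the selection in item~2 is possible at every step, whatever the earlier
choices. Moreover, $\|y_i(\tau)\|\le\varphi_i(\tau)\le\psi(t_i+\tau)$ for all
$i\in\N_0$ and $\tau\in[0,h]$.
\end{theorem}

\begin{proof}
\emph{Step 1: Initial feasibility.} Choose $a$ with $\|\hat y_0\|<a<\psi(0)$, and
$T\in(0,H]$ with $\psi\ge a$ on $[0,T]$. Then
$(a/T,T)\in\mathcal F_H(0,\hat y_0)$, and its cost is finite by
Lemma~\ref{lem:funnel}. Since $\hat V_0$ exceeds the infimum, some feasible pair
has cost at most $\hat V_0$.

\emph{Step 2: Recursive feasibility.} Suppose step $i$ is complete. It suffices
to find a pair in $\mathcal F_H(t_{i+1},\hat y_{i+1})$ of cost at most
$J_H(\hat y_{i+1},c_i,T_i-h)$. Indeed, there is then also a feasible pair of cost
at most $\hat V_{i+1}$, and the cheaper of the two meets both requirements.

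If $T_i>h$, take $(c_i,T_i-h)$. It is feasible because its boundary is
$\varphi_i(\cdot+h)$ and $\|\hat y_{i+1}\|<\varphi_i(h)$. If $T_i\le h$, then
$\hat y_{i+1}=0$. Take $(c,H)$ with the zero prediction, where $c\in(0,c_i]$ is so
small that $cH\le\psi$ on $[t_{i+1},t_{i+1}+H]$. Its cost is $c\le c_i$.

The asserted bounds follow from Lemma~\ref{lem:funnel} and the definition of
$\mathcal F_H$.
\end{proof}

\begin{lemma}[cf.\ {\cite[Lem.~6, Cor.~7]{Goebel}}]\label{lem:cost}
For every run of Algorithm~\ref{alg}, the slopes $c_i$ and the costs
$\lambda_i\defeq\int_0^h\ell(y_i,u_i)\,\mathrm d\tau$ satisfy
$\sup_i c_i\le J_0$ and $\sum_{i=0}^\infty\lambda_i\le J_0$.
\end{lemma}

\begin{proof}
Predictions vanish for $\tau\ge H$, so
$J_H(\hat y_{i+1},c_i,T_i-h)=J_i-\lambda_i$; for $T_i\le h$ both sides
equal~$c_i$. Hence~\eqref{eq:descent} reads $J_{i+1}\le J_i-\lambda_i$. Both
claims follow by summation, since $0<c_i\le J_i$.
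\end{proof}

\begin{theorem}[cf.\ {\cite[Thm.~8]{Goebel}}]\label{thm:main}
Let~\eqref{eq:system} be of class $\mathcal S$ with $\|\hat y_0\|<\psi(0)$, let
$Q$ be positive definite, and let the gain family satisfy~\eqref{eq:A}. Then
$\lim_{t\to\infty}y^{cl}(t)=0$ for every run of Algorithm~\ref{alg}.
\end{theorem}

\begin{proof}
Let $q>0$ be the least eigenvalue of $Q$ and fix $\varepsilon\in(0,J_0H)$. Take
$\theta$ from~\eqref{eq:A} for $I=[\varepsilon/H,J_0]$, and set
\begin{align*}
  U&\defeq\max\bigl\{|N(s)|\bigm|0\le s\le\sup\nolimits_{c\in I}\alpha_c(\theta^2)\bigr\},\\
  L&\defeq J_0+\max\bigl\{\|f(x,u)\|\bigm|\|x\|\le J_0H,\ \|u\|\le U\bigr\}.
\end{align*}
Consider an index $i$ such that $\|y_i(\tau^*)\|\ge\varepsilon$ for some
$\tau^*\in[0,h]$. Since $\|y_i\|\le\varphi_i\le c_iH\le J_0H$ by
Lemma~\ref{lem:cost}, we have $c_i\in I$.

\emph{Step 1: The function $z\defeq\min\{\|y_i\|,\theta\varphi_i\}$ is
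$L$-Lipschitz.} It is absolutely continuous. On the open set where
$\|y_i\|<\theta\varphi_i$, we have $\|u_i\|\le U$ by~\eqref{eq:feedback} and the
monotonicity of $\alpha_{c_i}$, so $|\dot z|\le\|\dot y_i\|\le L$ almost
everywhere. On the complement $z=\theta\varphi_i$, so
$|\dot z|=\theta|\dot\varphi_i|\le c_i\le L$ almost everywhere.

\emph{Step 2: The interval costs a fixed amount.} From
$\varphi_i(\tau^*)\ge\|y_i(\tau^*)\|\ge\varepsilon$ we get
$z(\tau^*)\ge\theta\varepsilon$. By Step~1, $\|y_i\|\ge z\ge\theta\varepsilon/2$
at all points of $[0,h]$ within distance $\theta\varepsilon/(2L)$ of~$\tau^*$.
Therefore
\[
  \lambda_i\ \ge\ q\int_0^h\|y_i\|^2\,\mathrm d\tau\ \ge\
  q\,\frac{\theta^2\varepsilon^2}{4}\,
  \min\Bigl\{h,\frac{\theta\varepsilon}{2L}\Bigr\}\eqqcolon\delta .
\]
The number $\delta>0$ does not depend on $i$. By Lemma~\ref{lem:cost},
$\|y^{cl}\|$ thus reaches $\varepsilon$ on at most $J_0/\delta$ sampling
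intervals. Hence $\|y^{cl}(t)\|<\varepsilon$ for all large $t$.
\end{proof}

Note that the bound in~\eqref{eq:A} is needed only for the slopes $c_i$ that the
run actually selects.

\section{Example}\label{sec:example}

We show that convergence can fail if the dependence of $\alpha_c$ on $c$ is left
arbitrary. The example plays no part in the preceding proofs. In it, gains that
blow up along a convergent sequence of slopes produce ever narrower output peaks
of constant height.

\begin{proposition}\label{prop:example}
Theorem~\ref{thm:main} is false without~\eqref{eq:A}, even for $m=1$, smooth $f$,
and locally Lipschitz functions $N$ and $\alpha_c$, for which predictions are
unique.
\end{proposition}

\begin{proof}
Let $h=1$, $H=2$, $Q=1$, $R=0$, $\psi\equiv\infty$ and $\hat y_0=1/2$. For
$i\in\N_0$, put
\[
  c_i=1+2^{-i},\qquad T_i=2,\qquad a_i=2^{-i-2},\qquad
  k_0=5,\qquad k_{i+1}=5k_i/a_{i+1}.
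\]

\emph{Step 1: The peaks.} Choose a smooth $p_i\colon\R\to[a_i,1/2]$ with
$p_i(0)=p_i(1)=a_i$ and $p_i(1/2)=1/2$, such that
$\eta_i(\tau)\defeq(2-\tau)p_i(\tau)$ satisfies
$\int_0^2\eta_i^2\,\mathrm d\tau\le2^{-i}$. A sufficiently narrow bump added to
the constant $a_i$ will do, since $8a_i^2/3<2^{-i}$. Then $\eta_0(0)=\hat y_0$
and $\eta_i(1)=a_i=\eta_{i+1}(0)$.

\emph{Step 2: The system.} Let $\beta_i\colon\R\to\R$ be smooth, equal to $1$ on
$[a_ik_i,k_i]$ and supported in $[a_ik_i-1,k_i+1]$. These supports are pairwise
disjoint, form a locally finite family, and avoid
$G\defeq(-\infty,0]\cup\bigcup_j[2k_j,4k_j]$. Thus
\[
  f(y,u)\defeq-u+\sum_{i=0}^\infty\beta_i(u)\bigl(u+\dot\eta_i(2-k_iy/u)\bigr),
\]
with each summand read as zero outside the support of $\beta_i$, is smooth and
equals $-u$ for $u\in G$. So $f(0,0)=0$, and for $\nu=1/2$ and every $K$ we
obtain $\chi(4k_i)=k_i\to\infty$. The system is of class~$\mathcal S$.

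\emph{Step 3: The gains.} Let $N$ be continuous and piecewise linear, with
$N=c_ik_i$ on $[k_i,k_i+1]$ and $N(k_i+2)=-k_i$ for all $i$. It is surjective.
Since $k_i>2c_i$, there is a locally Lipschitz increasing bijection
$\alpha_{c_i}\colon[0,1)\to[2c_i,\infty)$ that maps $[a_i^2/4,1/4]$ onto
$[k_i,k_i+1]$. For all other $c$, let $\alpha_c(s)=2c/(1-s)$.

\emph{Step 4: The run.} On $[0,2)$ we have
$\eta_i/\varphi_i=p_i/c_i\in[a_i/2,1/2]$. Along $\eta_i$, the
feedback~\eqref{eq:feedback} therefore equals $u_i=k_ip_i\in[a_ik_i,k_i]$. Hence
$2-k_i\eta_i(\tau)/u_i(\tau)=\tau$ and $f(\eta_i,u_i)=\dot\eta_i$. Thus, on
$[0,2]$, the function $\eta_i$ is the predicted output for the feasible pair
$(c_i,2)$ and the initial value $\hat y_i=\eta_i(0)$. Its cost satisfies
$J_i\le c_i+2^{-i}\le3$ and, for $i\ge1$,
\[
  J_i\le c_i+2^{-i}=c_{i-1}\le J_H(\hat y_i,c_{i-1},T_{i-1}-h).
\]
With the admissible choice $\hat V_i=V_H(t_i,\hat y_i)+3$, this is a run of
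Algorithm~\ref{alg}. It has $y^{cl}(i+1/2)=3/4$ for every $i$.
\end{proof}

\section{Conclusion and Outlook}

For an exact model of class~$\mathcal S$, a positive definite output weight and a
locally bounded gain family, convergence of MPFC follows from one Lipschitz
estimate on one sampling interval. The argument also bounds the number of
intervals on which the output reaches a given level. It would be interesting to
know whether a similar truncation works for systems of higher relative degree,
and whether~\eqref{eq:A} can be dropped if the optimization error
$\hat V_i-V_H(t_i,\hat y_i)$ is required to tend to zero.

\end{document}
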